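# A One-Sided Orthogonalization Approach to the Incidental Parameter Problem: Inference Without a Rate Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating equations that are Neyman-orthogonal to order $q$ give valid inference when the nuisance parameters are estimated at a rate faster than $n^{-1/(2(q+1))}$. This paper removes the rate condition from the requirements for validity in conditional-likelihood models. Under a qualitative identification condition, an orthogonal moment can be bracketed by two orthogonal moments whose biases have known signs at every value of the nuisance parameters. The resulting confidence set has correct coverage in finite samples for any independent preliminary estimator, consistent or not. Its diameter is of order $n^{-1/2}$ whenever the rate condition holds, and the order $q$ need not be known. Fully orthogonal moments need not exist. We also derive the exact asymptotic power bound for tests that are valid in this sense, and attain it.

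## 1 Introduction

Orthogonal estimating equations (Neyman, 1959) protect inference against errors in estimated nuisance parameters. Mackey, Syrgkanis and Zadik (2018) extended the notion to any order $q$. Bonhomme, Jochmans and Weidner (2024, henceforth BJW) constructed such equations in general conditional-likelihood models. Their Theorem 2 delivers root-$n$ inference when the preliminary estimates are independent of the sample and converge faster than $n^{-1/(2(q+1))}$. The extension to moment-condition models by Bonhomme, Jochmans, Newey and Weidner (2026) needs the same rate.

However, this rate is hard to guarantee, and coverage can tend to zero when it fails. In BJW's application the median author has four publications, and their diagnostic rejects at every order for which it is reported. They leave the choice of $q$, and its effect on inference, as an open problem. Fully orthogonal moments need no rate (Bonhomme, 2012; Bonhomme, Jochmans and Weidner, 2026), but informative ones often do not exist (Chamberlain, 2010).

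We show that the accuracy of the preliminary estimates need only affect precision. Let $\Delta_{q+1}$ be the average of the $(q+1)$th powers of their errors, with $q$ odd. There are three main results.

1. An orthogonal moment can be bracketed by an upper and a lower moment that remain orthogonal to order $q$. The construction uses an auxiliary function, whose existence we characterize exactly (Theorem 1).
2. The brackets give a confidence set that is valid for every sample size and every value of the preliminary estimates. Its diameter is $O_P(n^{-1/2}+\Delta_{q+1})$ (Theorem 2). A single set achieves this for all orders at once (Corollary 1).
3. The best power of a test with this validity is obtained by projecting the score on a convex cone, where BJW project on a linear space (Theorem 3).

The results concern samples made of blocks of bounded size, as in BJW's application, with compact covariate and parameter sets. To our knowledge, no earlier procedure for this general class of models combines validity for all preliminary estimates with root-$n$ precision under a slow polynomial rate.

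Moments with a signed bias underlie the bounds of Pakel and Weidner (2023), and go back to one-sided approximation in moment problems (Karlin and Studden, 1966). Related bounds are in Chernozhukov, Fernández-Val, Hahn and Newey (2013) and Davezies, D'Haultfœuille and Laage (2021). Such bounds generally keep a positive width in short panels. Ours touch the target to order $q$ at the preliminary estimate. Beyhum, Dhaene, Pakel and Weidner (2026) avoid preliminary estimates but need the panel length to grow. Ignatiadis and Wager (2022) use the data to localize worst-case bias for functionals of a mixing distribution. Liu, Mukherjee and Robins (2020) give tests that can refute, but not confirm, the validity of orthogonal intervals. Our identification condition is a relative of strong identifiability for mixtures (Chen, 1995). The efficiency argument builds on the theory of tangent cones (van der Vaart, 1989; Rieder, 2000) and the geometry of mixtures (Lindsay, 1995).

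## 2 Problem statement and motivation

### 2.1 Setup

Let $Z_i=(Y_i,X_i)$, $i=1,\dots,N$, be independent blocks. Given $X_i=x$, the outcome has density $\ell(y\mid x;\theta_0,\eta_{i0})$ with respect to a $\sigma$-finite measure $dy$. The law of $X_i$ is unrestricted and may be degenerate. The effects $\eta_{i0}$ are non-random and may overlap across blocks. Blocks have bounded size, so $N$ is proportional to the number of observations $n$. A long static panel fits this description once it is cut into blocks.

The target $\tau_0=(\theta_0,\mu_0)\in\Theta\times\mathcal M$ satisfies
$$
\sum_{i=1}^N\mathbb E\,\psi(X_i;\tau_0,\eta_{i0})=0,\qquad 
\psi(x;\tau,\eta)=\mathbb E_{\theta,\eta}[u(Z;\tau,\eta)\mid x], \tag{2.1}
$$
for a known function $u$ with $r$ components. Components that are scores have $\psi=0$.

The preliminary estimates $\widehat\eta_1,\dots,\widehat\eta_N$ are independent of the sample. We condition on them, denote their values by $a_i$, and set
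$$
\Delta_p=\frac1N\sum_{i=1}^N\|a_i-\eta_{i0}\|^p .
$$
We write $\ell_{\theta,\eta}$ for the density at a given $x$, $D^m$ for the derivative in $\eta$ with multi-index $m$, and $\langle g,f\rangle=\int gf\,dy$. A bar denotes an average over blocks, as in $\bar g(\tau)=N^{-1}\sum_i g(Z_i;\tau,a_i)$.

### 2.2 The role of the rate condition

Let $u^*$ be BJW's moment of order $q$. Their construction makes the function $\eta\mapsto\mathbb E_{\theta,\eta}[u^*(Z;\tau,a)\mid x]-\psi(x;\tau,\eta)$ and its first $q$ derivatives vanish at $\eta=a$. When its derivatives of order $q+1$ are bounded,
$$
\big\|\mathbb E_{\theta,\eta}[u^*(Z;\tau,a)\mid x]-\psi(x;\tau,\eta)\big\|_\infty\le\lambda\|\eta-a\|^{q+1}, \tag{2.2}
$$
where $\lambda$ can be computed from the model. The bias of $\bar u^*(\tau_0)$ is then at most $\lambda\Delta_{q+1}$.

BJW's Assumption 1(v) reads $\mathbb E\Delta_{2(q+1)}=o(N^{-1})$, with the expectation taken over the preliminary estimates. It implies $\Delta_{q+1}=o_P(N^{-1/2})$, and it forces every $\widehat\eta_i$ to be consistent.

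**Example: Neyman–Scott model.** Let $Y_i\sim\mathcal N(\eta_{i0},1)$ with $\eta_{i0}\in[1,3]$ and $a_i\in[3/2,5/2]$. The target is $\mu_0=N^{-1}\sum_i\log\eta_{i0}$. With $\mathrm{He}_k$ the Hermite polynomials, BJW's moment is
$$
u^*=\log a-\mu+\sum_{k=1}^q\frac{(-1)^{k-1}}{k\,a^k}\mathrm{He}_k(Y-a).
$$
For odd $q$ its bias is $-(\eta-a)^{q+1}/\{(q+1)\xi^{q+1}\}$ for some $\xi\in[1,3]$. The coverage of the Wald interval therefore tends to zero when $\sqrt N\Delta_{q+1}\to\infty$. Raising $q$ is costly, since BJW show that the variance diverges.

Yet $\mathrm{He}_{q+1}(Y-a)$ has mean $(\eta-a)^{q+1}$. Hence $u^*+\mathrm{He}_{q+1}(Y-a)$ has non-negative bias and $u^*-\mathrm{He}_{q+1}(Y-a)$ has non-positive bias, whatever the error in $a$. Both are still orthogonal to order $q$. The next section extends this observation to general likelihoods.

## 3 Achieving one-sided orthogonality

### 3.1 Definition

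Throughout, $q$ is odd. If the rate condition holds at an even order, it also holds at the next one.

**Assumption 1.**

(i) The covariates lie in a compact metric space $\mathcal X$. The sets $\Theta$, $\mathcal M$ and $\mathcal H$ are compact and convex, with non-empty interior in Euclidean spaces. All $\eta_{i0}$ lie in $\mathcal H$, and all $a_i$ lie in a compact subset $\mathcal H_0$ of its interior.

(ii) As a map into $L^1(dy)$, the density is $q+1$ times differentiable in $(\theta,\eta)$ on a neighborhood of $\Theta\times\mathcal H$. The map and these derivatives are continuous in $(x,\theta,\eta)$.

(iii) At each $\omega=(x,\theta,a)\in\Omega=\mathcal X\times\Theta\times\mathcal H_0$, the functions $D^m\ell_{\theta,a}$, $0\le|m|\le q$, are linearly independent.

Part (iii) corresponds to the invertibility condition in BJW's Theorem 1.

Call a function $g(z;\tau,a)$ *regular* if it is bounded by $B(z)$ and Lipschitz in $\tau$ with constant $B(z)$, where $\sup_{x,\theta,\eta}\mathbb E_{\theta,\eta}[B(Z)^2\mid x]<\infty$.

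**Definition 1.** A regular scalar function $\phi(z;\theta,a)$ is a *certificate* of order $q$ and slope $\epsilon\ge0$ if there is a constant $C$ such that, for all $(x,\theta,a)\in\Omega$, $\theta'\in\Theta$ and $\eta\in\mathcal H$,
$$
\mathbb E_{\theta,\eta}[\phi(Z;\theta,a)\mid x]\ge\|\eta-a\|^{q+1}, \tag{3.1}
$$
$$
\big|\mathbb E_{\theta',\eta}[\phi(Z;\theta,a)\mid x]\big|\le C\|\eta-a\|^{q+1}+\|\theta'-\theta\|\big(\epsilon+C\|\theta'-\theta\|+C\|\eta-a\|\big). \tag{3.2}
$$

Given a certificate, define $u_l^\pm=u_l^*\pm\lambda\phi$ for $l=1,\dots,r$. By (2.2),
$$
0\le\pm\Big(\mathbb E_{\theta,\eta}[u_l^\pm(Z;\tau,a)\mid x]-\psi_l(x;\tau,\eta)\Big)\le\lambda(1+C)\|\eta-a\|^{q+1}
\quad\text{for all }\eta\in\mathcal H. \tag{3.3}
$$
We call (3.3) *one-sided orthogonality to order $q$*. The left inequality will give coverage, and the right one precision.

### 3.2 Main result

Fix $\omega=(x,\theta,a)$. Let $\mathcal H_a$ be the compact set of pairs $(\eta,e)$ with $\eta\in\mathcal H$, $\|e\|=1$ and $\eta-a=\|\eta-a\|e$. Taylor's formula in $L^1$ reads
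$$
\ell_{\theta,\eta}=\sum_{|m|\le q}\frac{(\eta-a)^m}{m!}D^m\ell_{\theta,a}+\|\eta-a\|^{q+1}R_\omega(\eta,e), \tag{3.4}
$$
where
$$
R_\omega(\eta,e)=\frac1{q!}\int_0^1(1-t)^q\,(e^\top\nabla_\eta)^{q+1}\ell_{\theta,a+t(\eta-a)}\,dt .
$$
Let $L_\omega$ be the linear span of the $D^m\ell_{\theta,a}$, $0\le|m|\le q$, and of the components of $\partial_\theta\ell_{\theta,a}$.

**Condition S.** For every $\omega\in\Omega$ and every probability measure $\rho$ on $\mathcal H_a$, we have $\int R_\omega\,d\rho\notin L_\omega$.

The proof of the following result, like all others, is in the Appendix.

**Theorem 1.** *Let Assumption 1 hold. A bounded certificate of order $q$ exists for every slope $\epsilon>0$ if and only if Condition S holds. In that case every $u^*$ satisfying (2.2) has brackets $u^\pm$ satisfying (3.3).*

### 3.3 Intuition and discussion

Condition S says that the Taylor remainder created by dispersion in the effects cannot be reproduced exactly by the lower-order terms and a change in $\theta$. It involves no constant and no rate.

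A qualitative condition is enough because mixing weights are non-negative. Full orthogonality asks the score to stay away from the closed *linear span* of the likelihoods. That span can be the whole space even in an identified model. The *convex hull* of the remainders $R_\omega$ has compact closure. If this closure misses $L_\omega$, it does so by a positive distance, and a separating hyperplane supplies the certificate.

The same asymmetry explains why confidence sets can adapt to the accuracy of the preliminary estimates. Such adaptation is severely limited over symmetric smoothness classes (Low, 1997; Armstrong and Kolesár, 2018).

## 4 Examples

In (a) and (b) below, $m(x;\theta,\eta)$ is $q+1$ times differentiable in $(\theta,\eta)$, and it and its derivatives are continuous in all arguments. The map $\eta\mapsto m$ is one-to-one with a Jacobian of full column rank.

**Proposition 1.** *Under Assumption 1, Condition S holds in each of the following models. In (b)–(d), a positive multiple of the displayed function is a certificate of slope zero.*

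(a) *Nonlinear regression, $Y=m(X;\theta,\eta)+\varepsilon$, where $\varepsilon$ is independent of $X$ and has any known law.*

(b) *Gaussian regression with independent errors whose standard deviations $\sigma_l(x;\theta)>0$ are as smooth as $m$, and $q\ge3$:*
$$
\phi=\sum_l\sigma_l^{q+1}\,\mathrm{He}_{q+1}\!\Big(\frac{Y_l-m_l(x;\theta,a)}{\sigma_l}\Big).
$$

(c) *A scalar effect and blocks containing $q+1$ conditionally independent outcomes, where $p_t(x;\theta,\eta)=\mathbb E_{\theta,\eta}[g(Y_t)\mid x]$ satisfies $\partial_\eta p_t>0$ for some bounded $g$:*
$$
\phi=\prod_{t=1}^{q+1}\big(g(Y_t)-p_t(x;\theta,a)\big).
$$

(d) *Blocks containing $q+1$ conditionally i.i.d. outcomes whose density is one-to-one in $\eta$, with linearly independent first derivatives in $\eta$. For a suitable bounded vector function $g$ with mean $p$,*
$$
\phi=\prod_{j=1}^{(q+1)/2}\big(g(Y_{2j-1})-p(x;\theta,a)\big)^\top\big(g(Y_{2j})-p(x;\theta,a)\big).
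$$

Case (b) is BJW's nonlinear network regression and includes their CES team production model. There the two sole-authored outcomes in a block already give a certificate. Case (c) includes panel probit and ordered-choice models.

## 5 Coverage and asymptotic properties

### 5.1 The confidence set

**Assumption 2.** The function $u^*$ is regular and satisfies (2.2) for all $a,\eta\in\mathcal H$. The derivative $\partial_\tau\mathbb E_{\theta',\eta}[u^*(Z;\tau,a)\mid x]$ exists and is continuous in all its arguments.

Let $K$ be the supremum of $\mathbb E_{\theta,\eta}[u_l^\pm(Z;\tau,a)^2\mid x]$ over all arguments, components and signs. Put $\kappa=\sqrt{2rK/\alpha}$ and
$$
\mathcal C_q(\alpha)=\Big\{\tau:\ \bar u_l^-(\tau)\le\kappa/\sqrt N\ \text{ and }\ \bar u_l^+(\tau)\ge-\kappa/\sqrt N\ \text{ for all }l\Big\}.
$$

These inequalities are informative near $\tau_0$. BJW exclude distant values by assuming consistency. We cannot assume this, so we exclude them by a test. Define
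$$
d(x,a;\theta,\theta')=\inf_\pi\Big\|\ell_{\theta',a}-\int\ell_{\theta,\eta}\,d\pi(\eta)\Big\|_1
=\sup_{|g|\le1}\Big\{\langle g,\ell_{\theta',a}\rangle-\max_{\eta\in\mathcal H}\langle g,\ell_{\theta,\eta}\rangle\Big\},
$$
where $\pi$ ranges over probability measures on $\mathcal H$. The second equality is the dual formula for the distance to a convex set.

Let $\Theta_N\subset\Theta$ be a $1/N$-net with polynomially many points, and let $[\theta]$ be a point of it nearest to $\theta$. For $\theta,\theta'\in\Theta_N$, choose $g$ within $1/N$ of the supremum. By uniform continuity, $g$ can be taken piecewise constant in $(x,a)$. Set
$$
h(z;\theta,\theta',a)=g(y)-\max_{\eta\in\mathcal H}\langle g,\ell_{\theta,\eta}\rangle .
$$
With $L$ a Lipschitz constant of $(\theta,\eta)\mapsto\ell_{\theta,\eta}$ in $L^1$, let
$$
\mathcal S(\alpha)=\Big\{\tau:\ \max_{\theta'\in\Theta_N}\bar h([\theta],\theta')\le L/N+\sqrt{8\log(|\Theta_N|/\alpha)/N}\Big\}.
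$$
The confidence set is $\mathcal C=\mathcal S(\alpha/2)\cap\mathcal C_q(\alpha/2)$.

### 5.2 Main result

In asymptotic statements, the true parameters, the covariate laws and the $a_i$ may all vary with $N$. The next assumption is not needed for coverage.

**Assumption 3.**

(i) For some $\gamma>0$ and all large $N$, the matrix $G_N=N^{-1}\sum_i\partial_\tau\mathbb E\,u^*(Z_i;\tau,\eta_{i0})|_{\tau=\tau_0}$ satisfies $\|G_Nv\|_\infty\ge\gamma\|v\|$ for all $v$.

(ii) For every $\varrho>0$, both of the following are bounded away from zero for large $N$:
$$
\inf_{\|\theta-\theta_0\|\ge\varrho}\frac1N\sum_i\mathbb E\,d(X_i,\eta_{i0};\theta,\theta_0),\qquad
\inf_{\|\mu-\mu_0\|\ge\varrho}\Big\|\frac1N\sum_i\mathbb E\,\psi(X_i;\theta_0,\mu,\eta_{i0})\Big\|.
$$

Part (i) is the usual rank condition. Part (ii) is global identification. It rules out a wrong $\theta$ at which some mixture reproduces the true likelihoods.

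**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\phi$ be a certificate of order $q$ and slope $\epsilon$.*

(i) *For every $N$, all true parameter values, and all $a_1,\dots,a_N\in\mathcal H_0$,*
$$
\mathbb P(\tau_0\in\mathcal C)\ge1-\alpha .
$$

(ii) *If Assumption 3 holds and $\lambda\epsilon<\gamma$, then*
$$
\sup_{\tau\in\mathcal C}\|\tau-\tau_0\|=O_P\big(N^{-1/2}+\Delta_{q+1}\big).
$$

(iii) *Suppose that $u^*$ is also Lipschitz in $a$ with constant $B(z)$, and that $\Delta_{q+1}=o(N^{-1/2})$. Then, uniformly over any shrinking neighborhoods of $\tau_0$,*
$$
\sqrt N\,\bar u^*(\tau)=\frac1{\sqrt N}\sum_iu^*(Z_i;\tau_0,\eta_{i0})+\big(G_N+o(1)\big)\sqrt N(\tau-\tau_0)+o_P(1).
$$

Part (i) has no rate condition. Part (ii) gives root-$n$ precision whenever BJW's rate condition holds. Part (iii) is the expansion that yields BJW's normal limit for a consistent GMM estimator (Pakes and Pollard, 1989). Its rate condition is weaker than theirs, since it allows $o(\sqrt N)$ of the preliminary estimates to be arbitrarily wrong.

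**Remark 1 (independence).** Part (i) also holds when each $a_i$ is a function of $Z_1,\dots,Z_{i-1}$. The proof is the same, with the martingale versions of the Chebyshev and Hoeffding inequalities.

Arbitrary dependence on the data cannot be allowed. Fix the covariates and suppose that $(\theta,\pi)$ and $(\theta',\pi')$ give the same mixture density, with $\pi$ supported on $\mathcal H_0$. Under $\theta$, draw the effects from $\pi$ and let $a_i=\eta_{i0}$. The same joint law of $(Y_i,a_i)$ arises under $(\theta',\pi')$ if $a_i$ is drawn from the $(\theta,\pi)$-posterior given $Y_i$. A set that is valid for such estimates must contain $\theta'$ with probability at least $1-\alpha$ under both laws, although the estimates are exact under the first.

### 5.3 Unknown order

Every order gives a valid set, so the sets can be intersected. Let $\mathcal Q$ be any collection of odd orders at which Assumptions 1 and 2 and Condition S hold. Let $\mathcal C_{q,j}$ be the set $\mathcal C_q$ built from a certificate of slope $1/j$, and define
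$$
\mathcal C^*=\mathcal S(\alpha/2)\cap\bigcap_{q\in\mathcal Q}\bigcap_{j\ge1}\mathcal C_{q,j}\big(2^{-q-j-1}\alpha\big).
$$
When certificates of slope zero are available, only $j=1$ is needed.

**Corollary 1.** *The set $\mathcal C^*$ has the coverage in Theorem 2(i). It satisfies the bound in Theorem 2(ii) for every $q\in\mathcal Q$ at which Assumption 3 holds.*

Suppose these conditions hold at all large odd orders. Then $\mathcal C^*$ has root-$n$ diameter whenever BJW's rate condition holds for *some* $q$, and no order has to be selected. The set can also be informative when the rate condition fails for every $q$.

**Example: Neyman–Scott model (continued).** There is no $\theta$, so $\mathcal S$ is dropped. Take all odd $q$, with $\phi=\mathrm{He}_{q+1}(Y-a)$ and $\lambda=1$.

**Proposition 2.** *Suppose that $\max_i|a_i-\eta_{i0}|\le(\log N)^{-b}$ for some $b>0$. Then $\mathcal C^*$ has length $O_P(N^{-b/(2b+1)+o(1)})$. No estimator attains a larger exponent uniformly over such configurations, even if $b$ is known.*

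Thus $\mathcal C^*$ attains the best exponent in the bias–variance trade-off that BJW point out for this example. The lower bound uses moment matching, as in Cai and Low (2011).

### 5.4 Efficiency

The critical value $\kappa$ is crude. We now find the best attainable constant for inference on $\theta$. Take the covariates to be non-random, and consider testing $\theta=\theta_0$ against $\theta_0+v/\sqrt N$. Let $\mathbb T_N$ be the class of possibly randomized tests that have level $\alpha$ at *every* $(\eta_1,\dots,\eta_N)\in\mathcal H^N$. The tests may depend on the $a_i$. Any confidence set for $\theta$ with the coverage in Theorem 2(i) defines such a test.

**Assumption 4.** The density is positive. For $\theta$ near $\theta_0$, the map $(\theta,\eta)\mapsto\ell_{\theta,\eta}/\sqrt{\ell_{\theta_0,a}}$ satisfies Assumption 1(ii) in $L^2(dy)$, with continuity holding jointly in $(x,a,\theta,\eta)$.

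Write $\ell_\eta=\ell_{\theta_0,\eta}$ and $s=v^\top\partial_\theta\ell_{\theta_0,a}$. Let $\mathcal K_q$ be the convex cone of finite sums
$$
f=\sum_{1\le|m|\le q}c_mD^m\ell_a+\sum_jp_j(\ell_{\eta_j}-\ell_a),\qquad c_m\in\mathbb R,\quad p_j\ge0,\quad\eta_j\in\mathcal H, \tag{5.1}
$$
and define
$$
I_q(x,a)=\inf_{f\in\mathcal K_q}\int\frac{(s-f)^2}{\ell_a}\,dy .
$$
Setting all $p_j$ to zero gives $I_q^*$, the variance of BJW's projected score in direction $v$. Allowing both signs gives $I_\infty$, the variance of the fully orthogonal score. Hence $I_\infty\le I_q\le I_q^*$.

**Theorem 3.** *Let Assumptions 1 and 4 and Condition S hold.*

(i) *$I_q(x,a)>0$ if and only if $I_q^*(x,a)>0$.*

(ii) *Suppose that $N^{-1}\sum_iI_q(x_i,a_i)\to I$. Let $\delta_N\ge0$ satisfy $\sqrt N\delta_N^{q+1}\to0$ and, if $q\ge3$, also $\sqrt N\delta_N^{q-1}\to\infty$. Then, with $z_\alpha=\Phi^{-1}(1-\alpha)$,*
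$$
\sup_{T\in\mathbb T_N}\ \inf_{\eta\in\mathcal H^N:\ \Delta_{q+1}\le\delta_N^{q+1}}\mathbb E_{\theta_0+v/\sqrt N,\,\eta}\,T\ \longrightarrow\ \Phi\big(\sqrt I-z_\alpha\big).
$$
*Tests based on a bounded moment that is one-sided orthogonal to order $q$ come arbitrarily close to this limit.*

Dropping the rate condition therefore replaces $I_q^*$ by $I_q$, and this cost is unavoidable. Positive information stays positive, even when $I_\infty=0$. As a function of the accuracy $\delta_N$, the bound changes only at the rates $N^{-1/4},N^{-1/8},N^{-1/12},\dots$

## 6 Final remarks

Higher-order orthogonality makes the bias small when the preliminary estimates are good. One-sided orthogonality also fixes its sign when they are not, which separates coverage from precision.

The results have limits. They rely on a correctly specified likelihood and on smoothness over all of $\mathcal H$, whereas BJW need smoothness only near the truth and allow blocks to grow. With inconsistent preliminary estimates the set remains valid but need not shrink, as must be the case in partially identified models. The sharp constant is established for tests about $\theta$ at a given order, while Corollary 1 adapts only in rate.

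# Appendix

## A Proofs

Constants $c,C>0$ may change from line to line. A function $b$ is *flat at* $\omega=(x,\theta,a)$ if $\langle b,D^m\ell_{\theta,a}\rangle=0$ for $0\le|m|\le q$. For such a function, (3.4) gives
$$
\langle b,\ell_{\theta,\eta}\rangle=\|\eta-a\|^{q+1}\langle b,R_\omega(\eta,e)\rangle . \tag{A.1}
$$

### A.1 Proof of Theorem 1

We begin with a perturbation lemma.

**Lemma 1.** *Let $b$ be bounded and flat at $\omega_0=(x_0,\theta^0,a_0)$, with $\langle b,R_{\omega_0}\rangle>c$ on $\mathcal H_{a_0}$. For $\omega$ in a neighborhood of $\omega_0$ there are uniformly bounded functions $b_\omega$, flat at $\omega$, with $\langle b_\omega,R_\omega\rangle>c$ on $\mathcal H_a$. In the supremum norm, $b_\omega$ is continuous in $\omega$ and uniformly Lipschitz in $\theta$, and $b_{\omega_0}=b$.*

*Proof.* By Assumption 1(iii) there are bounded functions $\beta_m$ with $\langle\beta_m,D^{m'}\ell\rangle=\mathbb 1\{m=m'\}$ at $\omega_0$, for $|m|,|m'|\le q$. Put $b_\omega=b-\sum_mc_m(\omega)\beta_m$.

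Flatness at $\omega$ is a square linear system for the $c_m(\omega)$. Its coefficients and their $\theta$-derivatives are continuous in $\omega$. At $\omega_0$ its matrix is the identity and its right-hand side is zero. On a small product of balls it therefore has a solution that is continuous, uniformly Lipschitz in $\theta$, and zero at $\omega_0$.

Finally, $R$ is continuous on the compact set $\{(\omega,\eta,e):(\eta,e)\in\mathcal H_a\}$. Hence the strict inequality persists near $\omega_0$. ∎

*Sufficiency.* Fix $\omega_0$. The set of all $\int R_{\omega_0}d\rho$ is the closed convex hull of a compact subset of $L^1$, so it is compact. By Condition S it is disjoint from the finite-dimensional space $L_{\omega_0}$. The Hahn–Banach theorem gives a bounded $b$ such that
$$
\langle b,f\rangle=0\ \text{ for all }f\in L_{\omega_0},\qquad\langle b,R_{\omega_0}\rangle\ge2\ \text{ on }\mathcal H_{a_0}. \tag{A.2}
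$$
Apply Lemma 1 with $c=1$. Shrink the neighborhood so that $\|\langle b_\omega,\partial_\theta\ell_{\theta,a}\rangle\|\le\epsilon$ on it.

Cover $\Omega$ by finitely many such neighborhoods, and take a Lipschitz partition of unity $\chi_j$ subordinate to the cover. Set $\phi=\sum_j\chi_j(\omega)b_{j,\omega}$. This function is bounded, Lipschitz in $\theta$, and flat at each $\omega$. It satisfies $1\le\langle\phi,R_\omega\rangle\le C$ and $\|\langle\phi,\partial_\theta\ell_{\theta,a}\rangle\|\le\epsilon$.

Now (A.1) gives (3.1), and also (3.2) for $\theta'=\theta$. Since $q+1\ge2$,
$$
\big\|\ell_{\theta',\eta}-\ell_{\theta,\eta}-(\theta'-\theta)^\top\partial_\theta\ell_{\theta,a}\big\|_1\le C\|\theta'-\theta\|\big(\|\theta'-\theta\|+\|\eta-a\|\big),
$$
which gives (3.2) in general.

*Necessity.* Suppose that $\int R_\omega d\rho=\sum_{|m|\le q}c_mD^m\ell_{\theta,a}+w^\top\partial_\theta\ell_{\theta,a}$. Let $\phi$ be a bounded certificate of slope $\epsilon$.

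Because $a$ is interior, (3.2) with $\theta'=\theta$ shows that $\phi$ is flat at $\omega$. By (3.1) and (A.1), $\langle\phi,R_\omega\rangle\ge1$ for $\eta\ne a$, and hence on all of $\mathcal H_a$ by continuity.

Taking $\eta=a$ in (3.2) gives $|\langle\phi,v^\top\partial_\theta\ell_{\theta,a}\rangle|\le\epsilon\|v\|$ for $v\in\Theta-\theta$. These vectors span the whole space. Pairing the supposed identity with $\phi$ thus gives $1\le C_w\epsilon$, where $C_w$ does not depend on $\phi$. This fails for small $\epsilon$. ∎

### A.2 Proof of Proposition 1

In (a) and (b), compactness gives $\|m(x;\theta,\eta)-m(x;\theta,a)\|\ge c\|\eta-a\|$ uniformly.

(a) Suppose that $\int R_\omega d\rho-\sum_{|j|\le q}c_jD^j\ell_{\theta,a}-w^\top\partial_\theta\ell_{\theta,a}=0$. For a smooth function $F$, let $\Lambda(F)$ be the same expression with $\ell_{\theta,\eta}$ replaced by $F(m(x;\theta,\eta))$. The functional $\Lambda$ is linear, and continuous for $C^{q+1}$ convergence on compact sets.

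Pairing the identity with $e^{\mathrm i\xi^\top y}$ gives $\Lambda(e^{\mathrm i\xi^\top\cdot})\,\mathbb Ee^{\mathrm i\xi^\top\varepsilon}=0$. The second factor is non-zero near $\xi=0$. Differentiating the first factor at $\xi=0$ shows that $\Lambda$ vanishes on polynomials.

Now take the polynomial $F=\|\cdot-m(x;\theta,a)\|^{q+1}$. The derivative terms in $\Lambda(F)$ vanish, and the remainder is at least $c^{q+1}$ on $\mathcal H_a$. So $\Lambda(F)>0$, a contradiction.

(b) The mean of $\phi$ under $(\theta,\eta)$ is $\sum_l\{m_l(x;\theta,\eta)-m_l(x;\theta,a)\}^{q+1}$. It lies between two positive multiples of $\|\eta-a\|^{q+1}$.

The score for $\theta$ is a polynomial of degree at most two in the errors. Since $q+1\ge4$, it is uncorrelated with $\phi$ at $(\theta,a)$. The mean of $\phi$ has bounded second derivatives in $(\theta',\eta)$, so (3.2) holds with $\epsilon=0$.

(c) The mean of $\phi$ under $(\theta',\eta)$ is $\prod_t\{p_t(x;\theta',\eta)-p_t(x;\theta,a)\}$. For $\theta'=\theta$ it has an even number of factors of the same sign, each at least $c|\eta-a|$ in absolute value. In general it is at most $C(|\eta-a|+\|\theta'-\theta\|)^{q+1}$ in absolute value.

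(d) Let $f$ be the density of one outcome. Consider the $L^1$-valued map
$$
(\omega,\eta,e)\mapsto\int_0^1e^\top\nabla_\eta f_{\theta,a+t(\eta-a)}\,dt,\qquad(\eta,e)\in\mathcal H_a .
$$
It is continuous on a compact set and never zero. Hence there are finitely many bounded functions whose pairings with it never all vanish. Stack them in $g$. Then $\|p(x;\theta,\eta)-p(x;\theta,a)\|\ge c\|\eta-a\|$, and the mean of $\phi$ is $\|p(x;\theta',\eta)-p(x;\theta,a)\|^{q+1}$.

In (b)–(d), Condition S follows from the necessity argument in Section A.1. That argument applies to the polynomial in (b), because the Gaussian density is also smooth in polynomially weighted $L^1$ norms. ∎

### A.3 Proof of Theorem 2 and Corollary 1

*Part (i).* By (2.1) and (3.3), $\mathbb E\bar u_l^-(\tau_0)\le0\le\mathbb E\bar u_l^+(\tau_0)$. Each of these averages has variance at most $K/N$. Chebyshev's inequality gives
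$$
\mathbb P\big(\tau_0\notin\mathcal C_q(\alpha)\big)\le2rK/\kappa^2=\alpha .
$$
The variables $h(Z_i;[\theta_0],\theta',a_i)$ lie in $[-2,2]$ and have mean at most $L/N$. By Hoeffding's inequality their average exceeds $L/N+t$ with probability at most $e^{-Nt^2/8}$. A union bound over $\theta'$ gives $\mathbb P(\tau_0\notin\mathcal S(\alpha))\le\alpha$. Apply both bounds at level $\alpha/2$.

*Part (ii).* The claim is trivial along subsequences on which $\Delta_{q+1}$ stays away from zero, since $\Theta\times\mathcal M$ is bounded. So assume that $\Delta_{q+1}\to0$. Then also $\Delta_1\to0$ and $\Delta_2\to0$.

The function $d$ is Lipschitz in its last three arguments. Therefore
$$
\mathbb E\,\bar h([\theta],[\theta_0])\ge\frac1N\sum_i\mathbb E\,d(X_i,\eta_{i0};\theta,\theta_0)-C(\Delta_1+1/N).
$$
By Hoeffding's inequality, $\bar h-\mathbb E\bar h=o_P(1)$ uniformly over the polynomially many pairs of net points. Assumption 3(ii) then gives $\sup_{\tau\in\mathcal C}\|\theta-\theta_0\|=o_P(1)$.

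Let $\nu_N(\tau)$ be $\sqrt N$ times the centered average of $(u^*,\phi)$. After symmetrization, and conditionally on the data, this process is sub-Gaussian for a multiple of the metric $\{N^{-1}\sum_iB(Z_i)^2\}^{1/2}\|\tau-\tau'\|$. Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8), applied to a Euclidean ball, gives
$$
\mathbb E\sup_{\|\tau-\tau_0\|\le\varrho}\|\nu_N(\tau)-\nu_N(\tau_0)\|\le C\varrho . \tag{A.3}
$$
In particular, $\sup_\tau\|\nu_N(\tau)\|=O_P(1)$.

Write $U(\tau)=\mathbb E\bar u^*(\tau)$. On $\mathcal C$ we have $\|\bar u^*(\tau)\|_\infty\le\lambda\bar\phi(\theta)+\kappa/\sqrt N$. By (3.2), uniformly on $\mathcal C$,
$$
\|U(\tau)\|_\infty\le C\Delta_{q+1}+\big(\lambda\epsilon+o_P(1)\big)\|\theta-\theta_0\|+O_P(N^{-1/2}). \tag{A.4}
$$
The right-hand side is $o_P(1)$. By regularity and (2.2),
$$
U(\tau)=\frac1N\sum_i\mathbb E\,\psi(X_i;\theta_0,\mu,\eta_{i0})+O\big(\|\theta-\theta_0\|+\Delta_{q+1}\big).
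$$
Assumption 3(ii) now gives $\sup_{\tau\in\mathcal C}\|\tau-\tau_0\|=o_P(1)$.

The derivative in Assumption 2 is bounded and uniformly continuous, and $\Delta_1\to0$. Hence, uniformly on shrinking neighborhoods of $\tau_0$,
$$
U(\tau)=U(\tau_0)+\big(G_N+o(1)\big)(\tau-\tau_0),\qquad\|U(\tau_0)\|_\infty\le\lambda\Delta_{q+1}. \tag{A.5}
$$
Combining (A.4), (A.5) and Assumption 3(i) gives, uniformly on $\mathcal C$,
$$
\big(\gamma-\lambda\epsilon-o_P(1)\big)\|\tau-\tau_0\|\le C\Delta_{q+1}+O_P(N^{-1/2}).
$$

*Part (iii).* By (2.1) and (2.2), the sum $\sum_iu^*(Z_i;\tau_0,\eta_{i0})$ has mean zero. The difference
$$
\frac1{\sqrt N}\sum_i\big\{u^*(Z_i;\tau_0,a_i)-u^*(Z_i;\tau_0,\eta_{i0})\big\}
$$
thus has mean $O(\sqrt N\Delta_{q+1})=o(1)$ and variance $O(\Delta_2)=o(1)$. Combine this with (A.3) and (A.5), neither of which uses Assumption 3.

*Corollary 1.* The levels sum to less than $\alpha$, which gives coverage. For a given $q$, choose $j$ with $\lambda/j<\gamma$. The proof of part (ii) applies at any fixed levels, so it applies to the intersection of $\mathcal S$ and $\mathcal C_{q,j}$. This intersection contains $\mathcal C^*$. ∎

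### A.4 Proof of Proposition 2

Put $\delta=(\log N)^{-b}$ and $k_N=\log N/\{(2b+1)\log\log N\}$.

*Upper bound.* We have $\mathrm{He}_k(y)=\mathbb E(y+\mathrm i\varepsilon')^k$ for a standard normal $\varepsilon'$. Jensen's inequality gives $\mathbb E\,\mathrm{He}_k(Y-a)^2\le(Ck)^k$, so $K\le(Cq)^{q+1}$.

The interval of order $q$ has length at most $2|\bar\phi|+2\kappa/\sqrt N$, and $\mathbb E\bar\phi\le\delta^{q+1}$. Its expected length is therefore at most
$$
2\delta^{q+1}+(Cq)^{(q+1)/2}N^{-1/2},
$$
where $C$ absorbs the effect of the level $2^{-q-2}\alpha$. For odd $q=(1+o(1))k_N$, both terms equal $N^{-b/(2b+1)+o(1)}$.

*Lower bound.* Let all $a_i=2$. Fix $0<\epsilon<1/(2b)$ and put $k=\lceil(1+\epsilon)k_N\rceil$. Consider the points $2-\delta+2\delta j/k$, $j=0,\dots,k$. Let $\pi_0$ and $\pi_1$ place mass $2^{1-k}\binom kj$ on those with $j$ even and $j$ odd, respectively.

The difference $\pi_0-\pi_1$ is a multiple of the $k$th finite difference. Hence the two measures share their first $k-1$ moments, and both have mean 2. Moreover, for some $\xi\in[1,3]$,
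$$
\Gamma:=\Big|\int\log\eta\,d(\pi_0-\pi_1)\Big|=2^{1-k}\Big(\frac{2\delta}k\Big)^k\frac{(k-1)!}{\xi^k}\ge(c\delta)^k=N^{-(1+\epsilon)b/(2b+1)+o(1)} .
$$

Let $f_0,f_1$ be the implied densities of $Y-2$, and let $\varphi$ be the standard normal density. Jensen's inequality gives $f_0\ge e^{-\delta^2/2}\varphi$. Expanding $(f_1-f_0)/\varphi$ in Hermite polynomials yields
$$
\int\frac{(f_1-f_0)^2}{f_0}\le e^{\delta^2/2}\sum_{j\ge k}\frac{4\delta^{2j}}{j!}=N^{-1-\epsilon+o(1)} .
$$
When the effects are drawn independently from $\pi_0$ or from $\pi_1$, the total variation distance between the two laws of the sample thus tends to zero.

Under either law, $\mu_0$ is within $O_P(N^{-1/2})=o_P(\Gamma)$ of its mean. Every estimator therefore errs by at least $\Gamma/3$, with probability at least $1/2-o(1)$, at some admissible configuration. Since $\epsilon$ can be arbitrarily small, the claim follows. ∎

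### A.5 Proof of Theorem 3

Write $\omega=(x,a)$ and $\|f\|_\omega^2=\int f^2/\ell_a\,dy$. By Assumption 4, $R_\omega$ is bounded and continuous on $\mathcal H_a$ in this norm.

Suppose that $g$ is square integrable under $\ell_a$ and flat, with $\langle g,R_\omega\rangle\le0$. By (A.1), $\langle g,f\rangle\le0$ for all $f\in\mathcal K_q$. Since $\|s-f\|_\omega^2\ge2\langle g,s-f\rangle-\langle g^2,\ell_a\rangle$, we obtain
$$
I_q(\omega)\ge2\langle g,s\rangle-\langle g^2,\ell_a\rangle . \tag{A.6}
$$

*Part (i).* We know that $I_q\le I_q^*$. Suppose $I_q^*>0$, and let $g^*$ be BJW's projected score in direction $v$. It is flat and satisfies $\langle g^*,s\rangle=I_q^*$.

With $b$ as in (A.2) and $M$ large, $g=g^*-Mb$ is flat, has $\langle g,R_\omega\rangle\le0$, and has $\langle g,s\rangle=I_q^*$. Applying (A.6) to a small positive multiple of $g$ gives $I_q>0$.

*Part (ii).* Fix $\epsilon>0$.

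**Step 1: uniform approximate solutions.** Fix $\omega_0$. We first note that the closure of $\mathcal K_q$ is unchanged if (5.1) is restricted to $|m|\le q-1$. Indeed, for small $t>0$ the restricted cone contains
$$
t^{-q}\Big(\ell_{a+te}-\sum_{|m|\le q-1}\frac{(te)^m}{m!}D^m\ell_a\Big).
$$
This converges to $(e^\top\nabla_\eta)^q\ell_a/q!$ as $t\downarrow0$. Since $q$ is odd, replacing $e$ by $-e$ reverses the sign. These directional derivatives span all derivatives of order $q$.

Choose an element of the restricted cone whose squared distance from $s$ is within $\epsilon/2$ of $I_q(\omega_0)$. For nearby $\omega$, define $f_\omega$ with the same $c_m$, $p_j$ and $\eta_j$.

Next, let $f^\circ$ be the projection of $s$ on the closure of $\mathcal K_q$ at $\omega_0$, and put $g^\circ=(s-f^\circ)/\ell_a$. The characterization of projections on closed convex cones gives
$$
\langle g^\circ,f\rangle\le0\ \text{ for }f\in\mathcal K_q,\qquad\langle g^\circ,s\rangle=\langle(g^\circ)^2,\ell_a\rangle=I_q(\omega_0).
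$$
Also $\langle g^\circ,\ell_a\rangle=0$, because $s$ and $f^\circ$ integrate to zero. So $g^\circ$ is flat, and $\langle g^\circ,R_{\omega_0}\rangle\le0$ by (A.1) and continuity.

Subtract a small multiple of $b$ from (A.2) to make this inequality strict. Then truncate, and restore flatness with the functions $\beta_m$ from the proof of Lemma 1. The last two operations can be made arbitrarily small in $L^2(\ell_a)$, so they preserve the strict inequality. Lemma 1, applied to the negative of the resulting bounded function, extends it to nearby $\omega$.

We obtain bounded flat functions $g_\omega$ with $\langle g_\omega,R_\omega\rangle\le-c<0$. On a small enough neighborhood, the three quantities
$$
\|s-f_\omega\|_\omega^2,\qquad\langle g_\omega,s\rangle,\qquad\langle g_\omega^2,\ell_a\rangle \tag{A.7}
$$
are within $\epsilon$ of $I_q(\omega_0)$. By (A.6) and the definition of $I_q$,
$$
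I_q(\omega_0)-3\epsilon\le I_q(\omega)\le I_q(\omega_0)+\epsilon .
$$
So the quantities in (A.7) are within $4\epsilon$ of $I_q(\omega)$. Cover $\mathcal X\times\mathcal H_0$ by finitely many such neighborhoods. This assigns functions $f_i$ and $g_i$ to each block, with constants that do not depend on $i$ or $N$.

**Step 2: attaining the bound.** If $I=0$, the constant test $T=\alpha$ suffices. Otherwise take $\epsilon<I/10$ and set
$$
W_N=\frac1{\sqrt N}\sum_ig_i(Y_i),\qquad\sigma_N^2=\frac1N\sum_i\langle g_i^2,\ell_{a_i}\rangle .
$$
For large $N$, $|\sigma_N^2-I|\le5\epsilon$. Reject when $W_N>z_\alpha\sigma_N+\epsilon$.

Under the null hypothesis, at any configuration of effects,
$$
\mathbb EW_N\le-c\sqrt N\Delta_{q+1},\qquad\operatorname{Var}W_N=\sigma_N^2+O(\Delta_1).
$$
Take any sequence of configurations, and a subsequence along which $\Delta_{q+1}$ converges.

- If the limit is positive, the rejection probability tends to zero by Chebyshev's inequality.
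- If the limit is zero, the central limit theorem for bounded summands bounds the upper limit of the rejection probability by $1-\Phi(z_\alpha+\epsilon/\sqrt{I+5\epsilon})<\alpha$.

Hence the test belongs to $\mathbb T_N$ for all large $N$.

Under the alternative, uniformly over $\Delta_{q+1}\le\delta_N^{q+1}$,
$$
\mathbb EW_N=\frac1N\sum_i\langle g_i,s_i\rangle+O\big(\sqrt N\Delta_{q+1}+\Delta_1+N^{-1/2}\big)\ge I-4\epsilon-o(1),
$$
and $\operatorname{Var}W_N=\sigma_N^2+o(1)$. The power is therefore at least $\Phi\big((I-5\epsilon)/\sqrt{I+5\epsilon}-z_\alpha\big)-o(1)$. Let $\epsilon\downarrow0$.

**Step 3: no test does better.** Let $\Xi$ be a finite subset of the unit ball that contains $0$, and on which no non-zero polynomial of degree at most $q-1$ vanishes identically. For $1\le|m|\le q-1$, choose signed measures $\nu_m$ on $\Xi$ with
$$
\int\xi^{m'}d\nu_m=m!\,\mathbb 1\{m=m'\},\qquad0\le|m'|\le q-1 .
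$$
Let $\nu_{m,i}$ be their images under $\xi\mapsto a_i+\delta_N\xi$. Let $\pi_{1i}$ be the image of the uniform law on $\Xi$. With $c_m,p_j,\eta_j$ the constants defining $f_i$, and $\mathbf e_\eta$ a point mass at $\eta$, set
$$
\pi_{0i}=\pi_{1i}+\frac1{\sqrt N}\Big\{\sum_{1\le|m|\le q-1}c_m\delta_N^{-|m|}\nu_{m,i}+\sum_jp_j(\mathbf e_{\eta_j}-\pi_{1i})\Big\}.
$$
The first sum is empty if $q=1$, and otherwise $\sqrt N\delta_N^{q-1}\to\infty$. So for large $N$, $\pi_{0i}$ is a probability measure on $\mathcal H$ with mass at least $1/(2|\Xi|)$ at $a_i$. Define the mixture densities
$$
P_{0i}=\int\ell_{\theta_0,\eta}\,d\pi_{0i},\qquad P_{1i}=\int\ell_{\theta_0+v/\sqrt N,\,\eta}\,d\pi_{1i}.
$$
Then $P_{0i}\ge c\,\ell_{a_i}$. By Taylor's formula and Assumption 4, uniformly in $i$,
$$
\|P_{0i}-\ell_{a_i}\|_{\omega_i}\to0,\qquad\big\|\sqrt N(P_{1i}-P_{0i})-(s_i-f_i)\big\|_{\omega_i}\to0 . \tag{A.8}
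$$

Put $\zeta_i=\sqrt N(P_{1i}/P_{0i}-1)$, which has mean zero under $P_{0i}$. Consider any sequence $i=i_N$. Pass to a subsequence along which the constants defining $f_i$ are fixed and $\omega_i\to\omega$.

By (A.8), $\sqrt N(P_{1i}-P_{0i})/\sqrt{\ell_{a_i}}$ converges in $L^2(dy)$ to $(s-f_\omega)/\sqrt{\ell_a}$. Along a further subsequence it converges almost everywhere, and $P_{0i}$ and $\ell_{a_i}$ converge almost everywhere to $\ell_a$. The ratio $\ell_{a_i}/P_{0i}$ is bounded. Hence $\zeta_i\sqrt{P_{0i}}$ has the same $L^2$ limit, and $\zeta_i$ has a finite limit almost everywhere. Since the sequence was arbitrary,
$$
\max_i\big|\mathbb E\zeta_i^2-\|s_i-f_i\|_{\omega_i}^2\big|\to0,\qquad
\max_i\mathbb E\big[\zeta_i^2\,\mathbb 1\{|\zeta_i|>t\sqrt N\}\big]\to0\quad\text{for all }t>0 .
$$

The second statement implies Lindeberg's condition. Under $\prod_iP_{0i}$, the log-likelihood ratio therefore satisfies
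$$
\sum_i\log\Big(1+\frac{\zeta_i}{\sqrt N}\Big)=\frac1{\sqrt N}\sum_i\zeta_i-\frac1{2N}\sum_i\mathbb E\zeta_i^2+o_P(1).
$$
Along subsequences it converges in law to $\mathcal N(-\varsigma^2/2,\varsigma^2)$, with $\varsigma^2\le I+4\epsilon$.

Every test in $\mathbb T_N$ has level $\alpha$ under $\prod_iP_{0i}$, which is a mixture of null distributions. By the Neyman–Pearson lemma and Le Cam's third lemma, its power under $\prod_iP_{1i}$ is at most $\Phi(\sqrt{I+4\epsilon}-z_\alpha)+o(1)$. This power is an average over configurations with $\max_i\|\eta_i-a_i\|\le\delta_N$, so it bounds the infimum in the theorem from above. Letting $\epsilon\downarrow0$ completes the proof. ∎
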